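# A Sharp Entropy Inequality at Every Quantile, and Entropy Estimators for Weighted Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean quantile entropy estimator of Hino and Murata needs no tuning and accepts weighted data, but it has a persistent bias. We write its population version, up to a constant, as the average of functionals $H_\alpha$, one for each quantile $\alpha$. We prove that each $H_\alpha$ is an upper bound for the Shannon entropy, in every dimension and without smoothness assumptions. Equality holds exactly for the translates and dilates of the density proportional to $(1+|x|^2)^{-d}$. The gap is at least a constant times $\alpha^{2/d}$ times the squared Hellinger distance to this family, and this order is optimal. The average of these inequalities is the sharp logarithmic Hardy–Littlewood–Sobolev inequality, and the limit $\alpha\to0$ gives the sharp Sobolev and Onofri inequalities. The case $d=1$ proves a conjecture of Tabachnikov on plane curves. We also obtain entropy estimators for weighted observations that are never biased downward and whose bias can be made arbitrarily small.

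Keywords: entropy estimation, weighted data, conformal invariance, sharp inequalities, stability

## 1. Introduction

Let $f$ be a density on $\mathbb R^d$ and $P$ its distribution. The information content at $z$ is $-\log f(z)$, and its mean is the entropy $H(f)=-\int f\log f$. Let $\varepsilon_\alpha(z)$ be the smallest radius at which the ball centred at $z$ has mass $\alpha$, and let $c_d$ be the volume of the unit ball. Hino & Murata (2013) estimate the information content from weighted data by the empirical version of

$$I_\alpha(z)=\log c_d-\log\alpha+d\log\varepsilon_\alpha(z).\tag{1}$$

Averaging over $z\sim f$ and uniformly over $\alpha$ gives the population version of their mean quantile entropy estimator,

$$H_{\rm MQ}(f)=\log c_d+1+d\,\mathrm E\log|X-X'|,\tag{2}$$

where $X,X'$ are independent with density $f$. They observed that averaging over $\alpha$ gives a small variance and a persistent bias. They also noted that a nonuniform weight on $\alpha$ can reduce the bias, and left the theory open. This suggests two problems.

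**Problem 1 (Bias at a fixed quantile).** *Split $H_{\rm MQ}$ into contributions of the individual quantiles, so that the sign and order of each bias can be determined without smoothness assumptions.*

**Problem 2 (Bias with weighted data).** *Find weights on $\alpha$, and estimators from $n$ weighted observations, whose bias has a known sign for every $n$ and can be made to vanish.*

We solve both by integrating over all balls, rather than over balls centred at a datum. This makes the bias invariant under Möbius transformations. The answer to problem 1 is a family of sharp inequalities

$$H_\alpha(f)-H(f)\ \ge\ c(d)\,\alpha^{2/d}\operatorname{dist}(f)^2,\qquad 0<\alpha\le\tfrac12,$$

where $\operatorname{dist}(f)$ is the Hellinger distance from $f$ to an explicit location-scale family. To our knowledge, even the nonnegativity of the left side is new for each fixed $\alpha$ and $d$.

Section 2 reviews earlier work. Section 3 defines $H_\alpha$ and states the main theorems, and section 4 treats weighted data. Section 5 derives three classical inequalities and Tabachnikov's conjecture. Section 6 concludes, and the appendices contain the longer proofs.

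## 2. Related Works on Entropy Estimators and Sharp Inequalities

Nearest-neighbour entropy estimation goes back to Kozachenko & Leonenko (1987), and the average over all neighbour ranks to Faivishevsky & Goldberger (2009). Delattre & Fournier (2017) and Berrett et al. (2019) expand the bias under smoothness and tail conditions. Devroye & Györfi (2022) characterize consistency without smoothness. In dimension one, our functional is a cyclic population version of the spacing estimator of Vasicek (1976).

The closest earlier result is the sharp logarithmic Hardy–Littlewood–Sobolev (log-HLS) inequality of Carlen & Loss (1992) and Beckner (1993). In the present notation it identifies the minimum of $H_{\rm MQ}-H$. It is an endpoint of the sharp HLS inequalities of Lieb (1983), which also contain the dual of the sharp Sobolev inequality. Morpurgo (2002) proved multilinear conformally invariant inequalities. Our family is of a different kind: it writes the log-HLS deficit as an average of nonnegative deficits, each involving a nonpolynomial function of the masses of balls.

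Stability was proved for the Sobolev inequality by Bianchi & Egnell (1991), in a stronger norm than ours. For the planar log-HLS inequality it was proved in $L^1$ by Carlen & Figalli (2013) and Carlen (2023).

Several tools in our proofs are borrowed. The invariant measure on spheres is the hyperbolic Crofton measure (see Robertson, 1998). Polarization of convex integrals goes back to Baernstein & Taylor (1976), and Hack & Pivovarov (2021) applied polarization to the mean width of random polytopes in curved spaces. The use of competing symmetries is due to Carlen & Loss (1990). Cutting a perturbation by levels, and passing from local to global stability along rearrangements, follow Dolbeault et al. (2025). The limit $\alpha\to0$ is in the spirit of Bourgain et al. (2001).

## 3. Entropy Functional at a Fixed Quantile

### 3.1. Definition Based on Quantiles

Let $\mathcal P$ be the set of densities with $\int f|\log f|<\infty$ and $\int f\log(1+|x|)<\infty$. Put

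$$s(x)=|S^d|^{-1}\Big(\frac{2}{1+|x|^2}\Big)^d,$$

and let $\mathcal M$ be the family of densities $\tau^{-d}s((x-\mu)/\tau)$ with $\mu\in\mathbb R^d$ and $\tau>0$. This is the orbit of $s$ under the Möbius group, and for $d=1$ it is the Cauchy family. Write

$$\operatorname{dist}(f)=\inf_{g\in\mathcal M}\|\sqrt f-\sqrt g\|_2 .$$

On balls $B$ with centre $z$ and radius $R$, or equivalently on their boundary spheres, consider the measure

$$\Lambda(\mathrm dB)=\frac d{c_d}\,\frac{\mathrm dz\,\mathrm dR}{R^{d+1}}.$$

For $0<\alpha\le1/2$ put $g_\alpha(p)=\min(p,1-p,\alpha)$ and

$$T_\alpha(f)=\int\big[g_\alpha(P(B))-P(B)(1-P(B))\big]\,\Lambda(\mathrm dB).\tag{3}$$

This quantity is built from the quantile estimator (1). Indeed, integrating over the radius gives

$$T_\alpha(f)=\int_0^{1/2}\big(2a-1_{\{a>\alpha\}}\big)\int_{\mathbb R^d}\Big[\frac{e^{-I_a(z)}}{a}-\frac{e^{-I_{1-a}(z)}}{1-a}\Big]\mathrm dz\,\mathrm da.$$

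With $b_d=H_{\rm MQ}(s)-H(s)$, define the entropy functional at quantile $\alpha$ and its bias by

$$H_\alpha(f)=H_{\rm MQ}(f)-b_d+T_\alpha(f)-T_\alpha(s),\qquad \delta_\alpha(f)=H_\alpha(f)-H(f).\tag{4}$$

Thus $\delta_\alpha(s)=0$. Since $2\int_0^{1/2}g_\alpha(p)\,\mathrm d\alpha=p(1-p)$, we have

$$H_{\rm MQ}(f)-H(f)=b_d+2\int_0^{1/2}\delta_\alpha(f)\,\mathrm d\alpha.\tag{5}$$

We identify $\mathbb R^d\cup\{\infty\}$ with $S^d$ by stereographic projection $x\mapsto\xi$. Then $s$ becomes the uniform distribution $\sigma$, and $P$ has density $\rho=f/s$ with respect to $\sigma$. Let $B(u,a)$ be the cap with centre $u$ and $\sigma$-mass $a\in(0,1)$, and let $\theta(a)$ be its angular radius. Put

$$\kappa_d=\frac{|S^{d-1}|}{|S^d|},\qquad \beta(a)=\Big(\frac{a\,d}{\kappa_d\sin^d\theta(a)}\Big)^2 .$$

**Lemma 1.** *Let $f\in\mathcal P$ and $0<\alpha\le1/2$. The integrals in (2) and (3) converge absolutely, and the following hold.*

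*(i) The class $\mathcal P$ and the value $\delta_\alpha(f)$ are invariant under Möbius transformations.*

*(ii) With an absolutely convergent integral and a constant depending only on $d$ and $\alpha$,*

$$H_\alpha(f)=\mathrm{const}+\int\big[g_\alpha(P(B))-P(B)1_{\{R<1\}}\big]\Lambda(\mathrm dB).\tag{6}$$

*(iii) On the sphere,*

$$\delta_\alpha(f)=D_{KL}(P,\sigma)-\int_0^1\!\!\int_{S^d}\big[(P(B(u,a))-\alpha)_+-(a-\alpha)_+\big]\mathrm d\sigma(u)\,\frac{\beta(a)}{a^2}\,\mathrm da.\tag{7}$$

Appendix A contains the proof.

### 3.2. Sharp Inequality

**Theorem 1.** *For every $d\ge1$ there is $c(d)>0$ such that, for all $f\in\mathcal P$ and $0<\alpha\le1/2$,*

$$H_\alpha(f)-H(f)\ \ge\ c(d)\,\alpha^{2/d}\operatorname{dist}(f)^2.\tag{8}$$

*In particular $H(f)\le H_\alpha(f)$, with equality if and only if $f\in\mathcal M$.*

We prove this in Appendix B. The power of $\alpha$ is optimal by theorem 2 below. The power of the distance is also optimal. If $\rho=1+\epsilon Y$ with $Y$ a spherical harmonic of degree two, then $\operatorname{dist}(f)\asymp\epsilon$, while (7) and Jensen's inequality give $\delta_\alpha(f)\le D_{KL}(P,\sigma)=O(\epsilon^2)$.

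**Corollary 1.** *Let $\Phi$ be convex and Lipschitz on $[0,1]$. Every probability measure $P$ on $S^d$ with $D_{KL}(P,\sigma)<\infty$ satisfies*

$$\int_0^1\!\!\int_{S^d}\big[\Phi(P(B(u,a)))-\Phi(a)\big]\mathrm d\sigma(u)\frac{\beta(a)}{a^2}\,\mathrm da\ \le\ \big(\Phi'(1)-\Phi'(0)\big)D_{KL}(P,\sigma).$$

*Unless $\Phi$ is affine, equality holds exactly for the Möbius images of $\sigma$.*

*Proof.* Up to an affine function, $\Phi(p)=\int_{(0,1)}(p-\alpha)_+\Phi''(\mathrm d\alpha)$. Passing to complementary caps shows that the double integral in (7) is unchanged when $\alpha$ is replaced by $1-\alpha$. Now integrate theorem 1 against $\Phi''$. ∎

### 3.3. Small Quantile Limit

**Theorem 2.** *For every $f\in\mathcal P$, $H_\alpha(f)\to H(f)$ as $\alpha\to0$. If $\rho$ is positive and $C^1$ on $S^d$, then*

$$\lim_{\alpha\to0}\frac{2(d+2)\,\delta_\alpha(f)}{\theta(\alpha)^2}=\int_{S^d}\Big[\rho^{-1-2/d}|\nabla\rho|^2+\frac{d^3}{d-2}\big(\rho^{1-2/d}-1\big)\Big]\mathrm d\sigma.\tag{9}$$

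*For $d=2$, the second term is read as $4\log\rho$.*

Here $\theta(\alpha)^2\sim(\alpha d/\kappa_d)^{2/d}$. See Appendix C for the proof.

## 4. Entropy Estimator for Weighted Observations

Let $(X_i,W_i)$, $i\le n$, be independent and identically distributed, with $W_i\ge0$ and $\mathrm E[W_i1_A(X_i)]=P(A)$ for every Borel set $A$. Importance weights and equal weights $W_i=1$ are examples. No further moment of $W_i$ is assumed.

For $k\ge2$ we put on the quantiles the probability density

$$w_k(\alpha)=(k-1)\big(\alpha^{k-2}+(1-\alpha)^{k-2}\big),\qquad 0<\alpha\le1/2 .$$

Given distinct points $x_1,\dots,x_k$, let $N_B$ be the number of them in $B$, and set

$$h_k(x_1,\dots,x_k)=C_{k,d}+\frac1{k(k-1)}\Big[d\sum_{i\ne j}\log|x_i-x_j|-\int(N_B-1)_+(k-1-N_B)_+\,\Lambda(\mathrm dB)\Big].\tag{10}$$

The constant $C_{k,d}$ is fixed by requiring $\mathrm Eh_k=H(s)$ for a sample from $s$. Our estimator is

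$$\widehat H_{k,n}=\binom nk^{-1}\sum_{i_1<\dots<i_k}W_{i_1}\cdots W_{i_k}\,h_k(X_{i_1},\dots,X_{i_k}),\tag{11}$$

where terms of weight zero are omitted. For $k=2$ the integral in (10) vanishes. We then recover the mean quantile entropy estimator, apart from an additive constant and the normalization of the weights.

**Theorem 3.** *Let $f\in\mathcal P$ and $2\le k\le n$.*

*(i) For some $c'(d)>0$,*

$$\mathrm E\widehat H_{k,n}-H(f)=\int_0^{1/2}\delta_\alpha(f)w_k(\alpha)\,\mathrm d\alpha\ \ge\ c'(d)\,k^{-2/d}\operatorname{dist}(f)^2 .$$

*The bias depends neither on $n$ nor on the law of the weights. It is zero exactly on $\mathcal M$, and it tends to zero as $k\to\infty$.*

*(ii) For fixed $k$, $\widehat H_{k,n}$ converges to its mean almost surely and in $L^1$ as $n\to\infty$.*

*(iii) With equal weights, the tuning-free choice $k=n$ satisfies $\mathrm E|\widehat H_{n,n}-H(f)|\to0$.*

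Appendix D contains the proof. If the weights are known only up to a common factor, divide (11) by the same expression with $h_k$ replaced by $1$. This preserves the almost sure limit in (ii), though not the exact identity in (i).

## 5. Applications

### 5.1. Application to Classical Sharp Inequalities

By (5) and theorem 1,

$$H_{\rm MQ}(f)-H(f)\ge b_d+c''(d)\operatorname{dist}(f)^2$$

for some $c''(d)>0$. This is the sharp log-HLS inequality with a remainder. For independent uniform points of $S^d$, the variable $|\xi-\xi'|^2/4$ has the $\mathrm{Beta}(d/2,d/2)$ law. Hence, with $\psi$ the digamma function,

$$b_d=1+\log\frac{c_d}{|S^d|}+d\log2+\frac d2\big(\psi(d/2)-\psi(d)\big).$$

Thus $b_1=1-\log\pi$, $b_2=0$, and $b_d\sim\frac d2\log2$. In high dimension the uniform average over quantiles is heavily biased for every density. The estimators (11) remove this bias as $k$ grows.

Theorem 1 also shows that the right side of (9) is nonnegative. For $d\ge3$, put $v=\rho^{(d-2)/(2d)}$ and use homogeneity to get

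$$\frac4{d(d-2)}\int|\nabla v|^2\mathrm d\sigma+\int v^2\mathrm d\sigma\ \ge\ \Big(\int v^{2d/(d-2)}\mathrm d\sigma\Big)^{(d-2)/d}.$$

This is the sharp Sobolev inequality of Aubin (1976) and Talenti (1976). For $d=2$, put $\rho\propto e^v$ to get the inequality of Onofri (1982),

$$\tfrac14\int|\nabla v|^2\mathrm d\sigma+\int v\,\mathrm d\sigma\ge\log\int e^v\mathrm d\sigma .$$

### 5.2. Application to Spacings and a Conjecture of Tabachnikov

**Corollary 2.** *Let $d=1$, and let $Q$ be the quantile function of $f\in\mathcal P$. For $0<\alpha\le1/2$,*

$$H(f)\ \le\ H_\alpha(f)=\int_0^1\log\big|Q(u+\alpha\bmod1)-Q(u)\big|\,\mathrm du-\log\frac{\sin\pi\alpha}\pi,\tag{12}$$

*with equality only for Cauchy densities.*

*Proof.* Let $U$ be uniform on $(0,1)$. An interval $B$ contains exactly one of $Q(U)$ and $Q(U+\alpha\bmod1)$ with probability $2g_\alpha(P(B))$. It contains both with probability $P(B)-g_\alpha(P(B))$. Apply identity (A.2) below to this pair, take expectations, and compare with (6). This proves the formula for $H_\alpha$ up to a constant. The constant follows from $Q(u)=-\cot\pi u$, for which $H_\alpha=H=\log4\pi$. The rest is theorem 1. ∎

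Write $[\cdot,\cdot]$ for the determinant in $\mathbb R^2$. Consider a smooth star-shaped curve $\gamma$, traversed once on $[0,2\pi]$, with $\gamma(t+\pi)=-\gamma(t)$ and $[\gamma,\gamma']=1$. Tabachnikov (2011) proved that central ellipses are local minimizers of the mean of $[\gamma(t),\gamma(t+\tau)]$, and conjectured that they are global minimizers. We know of no earlier proof. The conjecture holds even for the geometric mean.

**Corollary 3.** *For every such curve and every $0<\tau<\pi$,*

$$\frac1\pi\int_0^\pi[\gamma(t),\gamma(t+\tau)]\,\mathrm dt\ \ge\ \exp\Big(\frac1\pi\int_0^\pi\log[\gamma(t),\gamma(t+\tau)]\,\mathrm dt\Big)\ \ge\ \sin\tau .$$

*Either mean equals $\sin\tau$ exactly when $\gamma$ is a central ellipse.*

*Proof.* The first inequality is Jensen's. Since $[\gamma(t),\gamma(t+\tau)]=[\gamma(t+\tau),\gamma(t+\pi)]$, we may assume $\tau=\pi\alpha$ with $\alpha\le1/2$. After a rotation,

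$$\gamma=(\phi')^{-1/2}(\cos\phi,\sin\phi),\qquad\phi(0)=0,\qquad\phi(t+\pi)=\phi(t)+\pi.$$

Let $f$ have quantile function $Q(u)=-\cot\phi(\pi u)$. Then $f/s$ is bounded, so $f\in\mathcal P$, and $H(f)=\int_0^1\log Q'$. With $t=\pi u$,

$$Q'(u)=\frac{\pi\phi'(t)}{\sin^2\phi(t)},\qquad |Q(u+\alpha\bmod1)-Q(u)|=\frac{\sin(\phi(t+\tau)-\phi(t))}{|\sin\phi(t)\sin\phi(t+\tau)|}.$$

Substituting in (12) gives

$$\delta_\alpha(f)=\frac1\pi\int_0^\pi\log[\gamma(t),\gamma(t+\tau)]\,\mathrm dt-\log\sin\tau .$$

This proves the second inequality. Equality forces $\cot\phi(t)$ to be an affine function of $\cot t$. Together with $[\gamma,\gamma']=1$, this makes $\gamma$ an $SL_2(\mathbb R)$ image of the unit circle. For such a curve the determinant is identically $\sin\tau$. ∎

## 6. Conclusion

Apart from the constant $b_d$, the bias of the mean quantile entropy estimator is an average of nonnegative Möbius invariants, one for each quantile. Each vanishes only on $\mathcal M$, controls the distance to $\mathcal M$ at the optimal order, and tends to zero with the quantile. Beta weights on the quantiles turn this into exact finite-sample statements for weighted data.

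Our constant $c(d)$ is not explicit. The inequality concerns $H_\alpha$, not the average of (1) over data points at a fixed $\alpha$. Fast evaluation of the integral in (10), and the best choice of $k$ for unequal weights, remain to be studied.

## Appendix A. Proof of lemma 1

*The measure $\Lambda$.* It is invariant under similarities. Inversion in the unit sphere sends the sphere $(z,R)$ to $(z/q,R/|q|)$, where $q=|z|^2-R^2$. This map has Jacobian $|q|^{-(d+1)}$. Hence $\Lambda$, as a measure on spheres, is Möbius invariant.

Almost every sphere bounds exactly one cap with $a<1/2$. By rotation invariance it suffices to compute the density of $\Lambda$ at caps centred at the origin of $\mathbb R^d$. There $R=\tan(\theta/2)$, and the map $(u,\theta)\mapsto(z,R)$ has Jacobian $(2\cos^2(\theta/2))^{-(d+1)}$. Since $\mathrm da=\kappa_d\sin^{d-1}\theta\,\mathrm d\theta$,

$$\Lambda=\frac{d^2}{\kappa_d}\frac{\mathrm d\sigma(u)\,\mathrm d\theta}{\sin^{d+1}\theta}=\frac{\beta(a)}{a^2}\,\mathrm d\sigma(u)\,\mathrm da .$$

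*Two identities.* For distinct points,

$$\Lambda\{\text{caps with }a<\tfrac12\text{ containing }\xi\text{ and }\xi'\}=d\log\frac2{|\xi-\xi'|},\tag{A.1}$$

$$\tfrac12\Lambda\{R>1,\ B\text{ contains exactly one of }x,x'\}-\Lambda\{R<1,\ B\text{ contains both}\}=d\log|x-x'|+\mathrm{const}.\tag{A.2}$$

For (A.1), regard each sphere as the boundary of a hyperplane in the hyperbolic upper half-space. The substitution $z=Re$, $|e|<1$, shows that the hyperplanes separating $(0,y)$ from $(0,y')$ have measure $d|\log(y'/y)|$. By invariance, those separating any two points have measure $d$ times their hyperbolic distance $d_{\mathbb H}$.

Let $p,p'$ tend to $\xi,\xi'$ along rays from $o=(0,1)$. The hyperplanes separating $o$ from both $p$ and $p'$ increase to the set in (A.1). Their measure is

$$\tfrac d2\big(d_{\mathbb H}(o,p)+d_{\mathbb H}(o,p')-d_{\mathbb H}(p,p')\big),$$

which tends to $d\log(2/|\xi-\xi'|)$ by the hyperbolic law of cosines.

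In (A.2) the first measure is finite, because the admissible centres have volume $O(R^{d-1})$. The second is at most $d\log_+(2/|x-x'|)$. The left side equals

$$\tfrac12\int\Big[\,|1_B(x)-1_B(x')|-(1_B(x)+1_B(x'))1_{\{R<1\}}\Big]\Lambda(\mathrm dB).$$

The identity follows by scaling, since $\Lambda\{B\ni x,\ R_1<R<R_2\}=d\log(R_2/R_1)$.

*Integrability.* Recall the entropy inequality $\int\varphi\,\mathrm dP\le D_{KL}(P,\sigma)+\log\int e^\varphi\mathrm d\sigma$. Taking $\varphi=\frac12\log(1+|x|)$ shows that $D_{KL}(P,\sigma)<\infty$ implies $f\in\mathcal P$, and the converse is immediate. This condition is Möbius invariant, because Möbius maps are diffeomorphisms of $S^d$.

Taking $\varphi=\frac12\log(2/|\xi-\cdot|)$ shows that (A.1) has finite mean under $P\otimes P$. Thus $\int_{a<1/2}P(B)^2\Lambda(\mathrm dB)<\infty$. Moreover,

$$|\xi-\xi'|^2=\frac{4|x-x'|^2}{(1+|x|^2)(1+|x'|^2)},\tag{A.3}$$

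so (2) converges absolutely. With $\bar p=\min(p,1-p)$, the quantity $|g_\alpha(p)-p(1-p)|$ is at most $\bar p^2/\alpha$, and its integral over $\alpha$ is at most $2\bar p^2$. Hence (3) converges absolutely, and it may be integrated against any bounded weight on $\alpha$.

*The three assertions.* A Möbius map $\Psi$ with absolute Jacobian $J$ satisfies $|\Psi x-\Psi x'|^{2d}=J(x)J(x')|x-x'|^{2d}$. It therefore adds $\mathrm E\log J(X)$ to both $H_{\rm MQ}$ and $H$, and it leaves $T_\alpha$ unchanged. This proves (i). Taking expectations in (A.2) and adding (3) proves (ii).

For (iii), write $g_\alpha(p)-p(1-p)=p^2-r(p)$, where $r(p)=(p-\alpha)_++(p-1+\alpha)_+$. By (A.1), (A.3) and $\delta_\alpha(s)=0$,

$$\delta_\alpha(f)=D_{KL}(P,\sigma)-\int_{a<1/2}\big[r(P(B))-r(a)\big]\Lambda(\mathrm dB).\tag{A.4}$$

The term $(P(B)-1+\alpha)_+$ equals $(\alpha-P(B^c))_+$. The mean of $P(B(u,a))$ over $u$ is $a$. So for $a>1/2$, the mean of $(\alpha-P(B(u,a)))_+$ is the inner integral in (7). As $\beta(a)/a^2$ is symmetric about $1/2$, (7) follows. ∎

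## Appendix B. Proof of theorem 1

Constants $c,C>0$ depend only on $d$, unless a subscript indicates otherwise.

### B.1. Nonnegativity

Let $F\subset\mathbb R^d$ be a closed half-space with reflection $\iota$. The polarization $f^F$ equals $\max(f,f\circ\iota)$ on $F$ and $\min(f,f\circ\iota)$ elsewhere. Polarization preserves order, entropy and the class $\mathcal P$, and it is a contraction in $L^1$.

**Lemma 2.** *For $f\in\mathcal P$, $\delta_\alpha(f^F)\le\delta_\alpha(f)$.*

*Proof.* Pair each ball $B$ centred in $F$ with $B'=\iota B$. Polarization preserves $P(B)+P(B')$. Since $B\setminus B'\subset F$,

$$P^F(B)-P^F(B')=\int_{B\setminus B'}|f-f\circ\iota|\ \ge\ |P(B)-P(B')|.$$

As $g_\alpha$ is concave, $g_\alpha(P(B))+g_\alpha(P(B'))$ does not increase. Now use (6). ∎

By a *move* we mean a rotation of $S^d$, acting on densities by push-forward, or a polarization with $0\in F$. Moves fix $s$, preserve any bound $f\le Ks$, contract $L^1$ distances, and do not increase $\delta_\alpha$.

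We use two known facts about the symmetric decreasing rearrangement $g^*$ of a density $g$ on $\mathbb R^d$.

- The function $g^*$ is an $L^1$ limit of iterated polarizations of $g$ with $0\in F$ (Brock & Solynin, 2000; Van Schaftingen, 2009).
- We have $\int\sqrt{gs}\le\int\sqrt{g^*s}$, with equality only if $g=g^*$ (Lieb & Loss, 2001, Theorem 3.4).

**Lemma 3.** *Finitely many moves bring any density arbitrarily close to $s$ in $L^1$.*

*Proof.* By contraction and approximation we may assume $f\le Ks$. Let $\mathcal O$ be the $L^1$ closure of the densities reachable from $f$. It is closed under moves and under rearrangement.

Maximize $\int\sqrt{gs}$ over $g\in\mathcal O$. A maximizing sequence can be taken symmetric decreasing, and it is bounded by $Ks$. Helly's selection theorem and dominated convergence give a maximizer $g\in\mathcal O$.

Every rotation of $g$ is also a maximizer, and hence is symmetric decreasing. So $g/s$ is invariant under each orthogonal map that fixes a point of $S^d$. These maps include all reflections, also when $d=1$. Therefore $g/s$ is constant and $g=s$. ∎

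Suppose $f\le Ks$, and let $f_j\to s$ be given by lemma 3. For these densities the integrand in (A.4) vanishes when $a<\alpha/K$. It tends to zero uniformly on the remaining caps, which have finite measure. Hence $\delta_\alpha(f)\ge\liminf_j\delta_\alpha(f_j)\ge0$.

For general $f\in\mathcal P$, apply this to the normalization of $\min(\rho,K)$ and let $K\to\infty$. The divergence in (A.4) converges, and Fatou's lemma applies because $r\ge0$. Thus $\delta_\alpha(f)\ge0$.

### B.2. Decomposition by levels

From here on, norms are those of $L^2(\sigma)$. Let $A_a\varphi(u)$ be the mean of $\varphi$ over $B(u,a)$, and put

$$V_a(\varphi)=\|\varphi\|^2-\|A_a\varphi\|^2=\int\operatorname{Var}_{B(u,a)}(\varphi)\,\mathrm d\sigma(u).$$

Define $M(t)=\int(\rho-t)_+\mathrm d\sigma$ for $t\ge1$, and $M(t)=\int(t-\rho)_+\mathrm d\sigma$ for $t<1$. Define $M_a(t)$ in the same way from $A_a\rho$. Then $D_{KL}(P,\sigma)=\int_0^\infty M(t)\,\mathrm dt/t$, and

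$$G_a(t):=M(t)-M_a(t)=\int\Gamma_{u,a}(t)\,\mathrm d\sigma(u),\qquad \Gamma_{u,a}(t)=\min\big\{A_a[(\rho-t)_+](u),\ A_a[(t-\rho)_+](u)\big\}.$$

Put $G(t)=G_{\alpha/t}(t)$ for $t>\alpha$, and $G(t)=M(t)$ otherwise. Substituting $a=\alpha/t$ in (7) gives

$$\delta_\alpha(f)=\int_0^\infty\Delta(t)\frac{\mathrm dt}t,\tag{B.1}$$

where $\Delta(t)=M(t)$ for $t\le\alpha$, and for $t>\alpha$,

$$\Delta(t)=M(t)-\beta(\alpha/t)M_{\alpha/t}(t)=\beta(\alpha/t)G(t)-\big(\beta(\alpha/t)-1\big)M(t).\tag{B.2}$$

The function $a\,\Gamma_{u,a}(t)$ is nondecreasing in $a$, and $\int\Gamma_{u,a}(t)\,\mathrm dt=\frac12\operatorname{Var}_{B(u,a)}(\rho)$. Let $J=[t',t'']$ with $t'>\alpha$, and let $\rho_J$ be $\rho$ truncated to take values in $J$. For $t\in J$, truncation does not increase $\Gamma_{u,a}(t)$, and $G(t)\ge(t/t'')G_{\alpha/t''}(t)$. Therefore

$$\int_JG(t)\frac{\mathrm dt}t\ \ge\ \frac1{2t''}V_{\alpha/t''}(\rho_J).\tag{B.3}$$

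**Lemma 4.** *We have $\beta\ge1$, and $\beta(a)-1\sim\frac d{d+2}\theta(a)^2$ as $a\to0$. For $a\le2/3$, both $\beta(a)-1$ and $a\beta'(a)$ lie in $[0,Ca^{2/d}]$. If $\Pi$ is the projection on harmonics of degree at most one, then for $a\le1/2$,*

$$\beta(a)V_a(\varphi)\ge\big(\beta(a)-1+ca^{2/d}\big)\big(\|\varphi\|^2-\|\Pi\varphi\|^2\big).$$

*Proof.* Let $Z^{(d)}_\ell$ be the zonal polynomial of degree $\ell$ on $S^d$, normalized by $Z^{(d)}_\ell(1)=1$. Its derivative is $\frac{\ell(\ell+d-1)}dZ^{(d+2)}_{\ell-1}$. Integrating its differential equation over a cap shows that $A_a$ acts in degree $\ell\ge1$ with eigenvalue

$$\lambda_\ell=\beta(a)^{-1/2}Z^{(d+2)}_{\ell-1}(\cos\theta).$$

In particular, $\beta^{-1/2}=\lambda_1$ is the mean over the cap of the cosine of the distance to its centre. This is a smooth even function of $\theta$, decreasing on $(0,\pi)$, and equal to $1-\frac d{2(d+2)}\theta^2+O(\theta^4)$. The claims about $\beta$ follow.

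Laplace's formula states that $Z^{(d+2)}_m(\cos\theta)=\mathrm E(\cos\theta+iY\sin\theta)^m$, where $Y$ is a coordinate of a uniform point of $S^{d+1}$. So for $\ell\ge2$,

$$\beta\lambda_\ell^2\le\mathrm E(\cos^2\theta+Y^2\sin^2\theta)=1-\tfrac{d+1}{d+2}\sin^2\theta\le1-ca^{2/d}.$$

Expanding $V_a$ in harmonics finishes the proof. ∎

**Lemma 5.** *There is $m_0(d)>0$ with the following property. If $a\le m\le m_0$ and $\varphi$ vanishes outside a set of measure at most $m$, then $V_a(\varphi)\ge c(a/m)^{2/d}\|\varphi\|^2$.*

*Proof.* Let $v(r)=\mathrm E(\varphi(\xi)-\varphi(\xi'))^2$ for a uniform pair at geodesic distance $r$. Dividing the geodesic into $n$ equal parts gives $v(nr)\le n^2v(r)$.

The quantity $2V_a(\varphi)$ is the mean of $v$ at the distance between two independent uniform points of a cap of radius $\theta=\theta(a)$. That distance has density at least $c/\theta$ on $[\theta/4,\theta/2]$. Hence $V_a(\varphi)$ is at least $cn^{-2}$ times the mean of $v$ over $[n\theta/4,n\theta/2]$.

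Take $n=\lceil C(m/a)^{1/d}\rceil$ with $C$ large, and then $m_0$ so small that $n\theta\le1$. Fix $\xi$, and choose the direction and the distance of $\xi'$ uniformly, the latter in this interval. Then $\xi'$ has density at most $1/(2m)$, so $\varphi(\xi')=0$ with probability at least $1/2$. The mean of $v$ is therefore at least $\|\varphi\|^2/2$. ∎

### B.3. Local stability

**Lemma 6.** *There is $\epsilon=\epsilon(d)>0$ such that (8) holds, for all $\alpha$, whenever $\operatorname{dist}(f)\le\epsilon$.*

*Proof.* We choose, in this order and depending only on $d$, a large integer $N\ge3$, a small $a_0\le\min(m_0,1/4)$, and a small $\epsilon$.

The distance to $\mathcal M$ is attained, because $\sqrt g\rightharpoonup0$ in $L^2(\mathbb R^d)$ when the parameters of $g\in\mathcal M$ leave compact sets. After a Möbius map it is attained at $s$. Thus

$$D:=\operatorname{dist}(f)^2=\|\sqrt\rho-1\|^2\le\epsilon^2 .$$

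On the sphere, $\mathcal M$ consists of the densities $((1-|y|^2)/|\xi-y|^2)^d$ with $|y|<1$. Differentiating at $y=0$ gives $\int\sqrt\rho\,\xi\,\mathrm d\sigma=0$. We also have $\int(\sqrt\rho-1)\mathrm d\sigma=-D/2$. Finally, the total variation distance is at most $\epsilon$, so

$$|A_a\rho-1|\le\epsilon/a.\tag{B.4}$$

*Step 1: choice of a cut.* Put $h=\rho-1$ and $e(\eta)=\int(|h|-\eta)_+\mathrm d\sigma$. Pointwise, $\min(h^2,|h|)\asymp(\sqrt\rho-1)^2$. Hence $\sum_{j\ge1}2^{-j}e(2^{-j})\le CD$, and some $\eta=2^{-j}$ with $N<j\le2N$ satisfies

$$\eta\,e(\eta)\le CD/N.\tag{B.5}$$

The numbers $a_0$ and $\epsilon$ are chosen to work for all $N$ possible values of $\eta$.

Let $h_1$ be $h$ truncated to $[-\eta,\eta]$. Pointwise, $|h_1-2(\sqrt\rho-1)|\le C_\eta(\sqrt\rho-1)^2$, so $\|\Pi h_1\|\le C_\eta D$. Direct integration gives

$$\int_{|t-1|<\eta}M\,\mathrm dt=\tfrac12\|h_1\|^2+\eta e(\eta),\qquad\int_{\eta<|t-1|<2\eta}M\,\mathrm dt\le\eta e(\eta).\tag{B.6}$$

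*Step 2: levels near one.* Put $a'=\alpha/(1+\eta)$. For $|t-1|\le\eta$, lemma 4 gives

$$\beta(a')\le\beta(\alpha/t)\le\beta(a')+C\eta\alpha^{2/d}.$$

By (B.2), (B.3) and (B.6),

$$\int_{|t-1|<\eta}\Delta\frac{\mathrm dt}t\ge\frac{\beta(a')V_{a'}(h_1)}{2(1+\eta)}-\frac{\beta(a')-1+C\eta\alpha^{2/d}}{1-\eta}\Big(\tfrac12\|h_1\|^2+\eta e(\eta)\Big).$$

Apply lemma 4 to the first term. The two multiples of $(\beta(a')-1)\|h_1\|^2$ cancel up to $C\eta\alpha^{2/d}\|h_1\|^2$. For large $N$ we obtain

$$\int_{|t-1|<\eta}\Delta\frac{\mathrm dt}t\ge\alpha^{2/d}\big(c\|h_1\|^2-C\eta e(\eta)-C_\eta D^2\big).\tag{B.7}$$

*Step 3: the other levels.* Put $\nu(t)=t^{-1}\min(1,t^{-2/d})$. We claim that

$$\int_{|t-1|>\eta}\Delta\frac{\mathrm dt}t\ge\alpha^{2/d}\Big(\int_{|t-1|>2\eta}M\nu\,\mathrm dt-C\eta e(\eta)\Big).\tag{B.8}$$

Take $\epsilon\le a_0\eta/4$. Suppose first that $\alpha\ge a_0$. By (B.4), $A_{\alpha/t}\rho\le t$ for $t\ge1+\eta$, and $A_{\alpha/t}\rho\ge t$ for $\alpha<t\le1-\eta$. So $\Delta=M$ on $|t-1|>\eta$, and (B.8) follows.

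Now let $\alpha<a_0$, and put $\omega(t)=\min(1,\alpha/(a_0t))^{2/d}$. If $|t-1|>\eta$ and $\alpha/t\ge a_0$, then (B.4) again gives $\Delta=G=M$. If $\alpha/t<a_0$, we use (B.2) and lemma 4. In both cases,

$$\Delta\ge G-Ca_0^{2/d}\,\omega M\qquad(|t-1|>\eta).\tag{B.9}$$

We next show that

$$\int_{|t-1|>\eta}G\frac{\mathrm dt}t\ \ge\ c_\eta\int_{|t-1|>2\eta}\omega M\frac{\mathrm dt}t,\tag{B.10}$$

where $c_\eta$ does not depend on $a_0$.

For the upper levels, put $t_j=1+2^j\eta$ and $J_j=[t_j,t_{j+1}]$ for $j\ge0$. The function $\rho_{J_j}-t_j$ vanishes outside $\{\rho>t_j\}$. For small $\epsilon$, this set has measure at most

$$D/(\sqrt{t_j}-1)^2\le C_\eta\epsilon^2/t_{j+1}\le a_0/t_{j+1}.$$

The squared norm of the function is at least $(2^j\eta)^2\sigma\{\rho>t_{j+1}\}$. By (B.3) and lemma 5,

$$\int_{J_j}G\frac{\mathrm dt}t\ge c_\eta(\alpha/a_0)^{2/d}(t_{j+2}-t_{j+1})\,\sigma\{\rho>t_{j+1}\}.$$

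The sum over $j$ is at least $c_\eta(\alpha/a_0)^{2/d}M(1+2\eta)$. On the other hand,

$$\int_{1+2\eta}^\infty\omega M\frac{\mathrm dt}t\le\frac d2(\alpha/a_0)^{2/d}M(1+2\eta).$$

This proves the upper half of (B.10).

For the lower levels, put instead $t_0=1-\eta$, $t_j=2^{1-j}(1-2\eta)$ for $j\ge1$, and $J_j=[t_{j+1},t_j]$. Then

$$\int_{J_j}G\frac{\mathrm dt}t\ge c_\eta\,\omega(t_j)\,t_j\,\sigma\{\rho<t_{j+1}\}.\tag{B.11}$$

Indeed, if $\alpha/t_j\ge a_0$, then $G(t)=M(t)\ge(t-t_{j+1})\sigma\{\rho<t_{j+1}\}$ on $J_j$. Otherwise $t_{j+1}>\alpha$, and we apply (B.3) and lemma 5 to $t_j-\rho_{J_j}$. This function vanishes outside a set of measure at most $C_\eta\epsilon^2\le a_0$.

On $J_{j+1}$ we have $M(t)/t\le\sigma\{\rho<t_{j+1}\}$ and $\omega(t)\le C\omega(t_j)$. So, after decreasing $c_\eta$, the right side of (B.11) is at least $c_\eta\int_{J_{j+1}}\omega M\,\mathrm dt/t$. Summing over $j\ge0$ completes the proof of (B.10).

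Choose $a_0$ so small that $(C+1)a_0^{2/d}\le c_\eta$, with $C$ from (B.9). Since $\alpha<a_0$, we have $a_0^{2/d}\omega(t)/t\ge\alpha^{2/d}\nu(t)$ for all $t$. On $\eta<|t-1|<2\eta$ we have $a_0^{2/d}\omega(t)/t\le C\alpha^{2/d}$. Thus (B.9), (B.10) and (B.6) give (B.8).

*Step 4: conclusion.* We have $\int_0^\infty M\nu\,\mathrm dt=\int\chi(\rho)\,\mathrm d\sigma$, where $\chi''=\nu$ and $\chi(1)=\chi'(1)=0$. Since $\chi(\rho)\ge c\min(h^2,|h|)$, this integral is at least $cD$. By (B.6), its part over $|t-1|<2\eta$ is at most $C(\|h_1\|^2+\eta e(\eta))$. Adding (B.7) and (B.8) and using (B.5), we get

$$\delta_\alpha(f)\ge\alpha^{2/d}\big(cD-CD/N-C_\eta D^2\big).$$

Here $c$ and $C$ do not depend on $N$. For $N$ large and $\epsilon$ small, the right side is at least $\frac c2\alpha^{2/d}D$. ∎

### B.4. Global stability

Suppose $\operatorname{dist}(f)>\epsilon$. The function $\operatorname{dist}$ is continuous in $L^1$, so by lemma 3 finitely many moves bring it below $\epsilon$. Rotations preserve it. Hence at some step a density $g\in\mathcal P$ with $\delta_\alpha(g)\le\delta_\alpha(f)$ satisfies

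$$\operatorname{dist}(g)>\epsilon\ge\operatorname{dist}(g^F).$$

Write $F=\{x\cdot e\le r_0\}$, and let $F_r=\{x\cdot e\le r\}$. The map $r\mapsto g^{F_r}$ is continuous in $L^1$ and tends to $g$ as $r\to\infty$. Both facts are clear for continuous $g$ of compact support, and follow in general by contraction. So $\operatorname{dist}(g^{F_r})=\epsilon$ for some $r$. Lemmas 2 and 6, together with $\operatorname{dist}(f)^2\le2$, give

$$\delta_\alpha(f)\ge\delta_\alpha(g^{F_r})\ge c\,\alpha^{2/d}\epsilon^2\ge\tfrac12c\,\epsilon^2\alpha^{2/d}\operatorname{dist}(f)^2 .$$

This proves (8). If $\delta_\alpha(f)=0$, then $\operatorname{dist}(f)=0$, and since the distance is attained, $f\in\mathcal M$. The converse follows from lemma 1(i). ∎

## Appendix C. Proof of theorem 2

As $a\to0$, $A_a\rho\to\rho$ in $L^1$. Hence $M_{\alpha/t}(t)\to M(t)$ for each $t$. Since $\beta\ge1$, Fatou's lemma gives

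$$\liminf_{\alpha\to0}\int_\alpha^\infty\beta(\alpha/t)M_{\alpha/t}(t)\frac{\mathrm dt}t\ge D_{KL}(P,\sigma).$$

By (B.1), $\limsup\delta_\alpha(f)\le0$. Theorem 1 then gives $\delta_\alpha(f)\to0$.

Now let $\rho$ be positive and $C^1$, and write $\theta=\theta(\alpha)$. Only $t\in[\min\rho,\max\rho]$ contributes to (B.1). We treat the two terms on the right of (B.2) separately.

For a fixed centre $u$, $\Gamma_{u,\alpha/t}(t)$ vanishes unless $t=\rho(u)+O(\theta)$. For such $t$, the mass $\alpha/t$ lies between two numbers $a_\pm=(1\pm O(\theta))\alpha/\rho(u)$. The monotonicity of $a\Gamma_{u,a}$ in $a$ shows that $\int\beta(\alpha/t)\Gamma_{u,\alpha/t}(t)\,\mathrm dt/t$ lies between the two quantities

$$\frac{1+o(1)}{2\rho(u)}\operatorname{Var}_{B(u,a_\pm)}(\rho)=\frac{\theta^2}{2(d+2)}\Big(\rho(u)^{-1-2/d}|\nabla\rho(u)|^2+o(1)\Big),$$

uniformly in $u$. Integrating over $u$ gives the first term of (9).

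By lemma 4, the other term of (B.2) contributes

$$-\frac{d+o(1)}{d+2}\,\theta^2\int_0^\infty M(t)\,t^{-1-2/d}\,\mathrm dt .$$

The last integral equals $-\frac{d^2}{2(d-2)}\int(\rho^{1-2/d}-1)\,\mathrm d\sigma$ for $d\ne2$, and $-\int\log\rho\,\mathrm d\sigma$ for $d=2$. This gives the second term of (9). ∎

## Appendix D. Proof of theorem 3

For integers $0\le N\le k$,

$$-\frac{(N-1)_+(k-1-N)_+}{k(k-1)}=\frac{1_{\{0<N<k\}}}k-\frac{N(k-N)}{k(k-1)}.\tag{D.1}$$

If $N\sim\mathrm{Bin}(k,p)$, the mean of the right side is

$$\frac{1-p^k-(1-p)^k}k-p(1-p)=\int_0^{1/2}\big[g_\alpha(p)-p(1-p)\big]w_k(\alpha)\,\mathrm d\alpha .$$

To check this equality, note that both sides vanish at $0$, are symmetric about $1/2$, and have the same derivative on $(0,1/2)$.

By Tonelli's theorem and the bounds in Appendix A, $h_k$ is integrable under $P^{\otimes k}$. Its mean is $\int H_\alpha(f)w_k(\alpha)\,\mathrm d\alpha$, because the additive constants agree at $f=s$. By independence, each term of (11) has this same mean.

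The lower bound and equality case in (i) follow from theorem 1 and $\int\alpha^{2/d}w_k\,\mathrm d\alpha\ge ck^{-2/d}$. The bias tends to zero because $w_k$ concentrates at $0$, $\delta_\alpha\le D_{KL}(P,\sigma)$, and $\delta_\alpha\to0$. Part (ii) is the law of large numbers for U-statistics with an integrable kernel.

For (iii), combine (D.1), (A.1) and (A.3) to get

$$h_n=\mathrm{const}-\frac1n\sum_{i=1}^n\log s(X_i)-\frac1n\int_{a<1/2}\big[(N_B-1)_++1_{\{N_B=n\}}\big]\Lambda(\mathrm dB).$$

By (i), it suffices to show that each term, minus its mean, tends to zero in $L^1$. For the sum this is the law of large numbers. The indicator contributes a nonnegative term with mean at most $n^{-1}\int_{a<1/2}P(B)^2\Lambda(\mathrm dB)$, which tends to zero.

Split the remaining term at $a=n^{-2}$. Changing one observation changes the part with $a>n^{-2}$ by at most

$$\frac2n\int_{n^{-2}}^{1/2}\beta(a)\frac{\mathrm da}a=O\Big(\frac{\log n}n\Big).$$

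By the Efron–Stein inequality, its variance is $O(\log^2n/n)$.

For the part with $a<n^{-2}$, put $\zeta(x)=x-1+e^{-x}$. This function is convex and at most $\min(x,x^2)$, and $\mathrm E(N_B-1)_+\le\zeta(nP(B))$. By Jensen's inequality, this nonnegative part has mean at most

$$\frac Cn\int_{S^d}\int_0^{n^{-2}}\zeta(na\rho)\frac{\mathrm da}{a^2}\,\mathrm d\sigma\le C\int\rho\log(1+\rho/n)\,\mathrm d\sigma .$$

The right side tends to zero by dominated convergence. ∎
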